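# TWO-LAYER NETWORKS AFTER BACK-PROPAGATION: A DETERMINISTIC EQUIVALENT WITHOUT A DATA MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article determines the performance of a single hidden layer network that is trained by back-propagation and whose output layer is then refitted by ridge regression. The width $n$, the input dimension and the number of regression samples grow proportionally. Data and labels are deterministic and subject only to norm bounds, the activation and loss are smooth, and the initial weights satisfy a Poincaré inequality. We allow any number of gradient steps of bounded total size, in the scaling where one step can move each neuron by its own length.

We prove a deterministic equivalent for the resolvent of the trained Gram matrix, for the training error and, under a condition on the mean features, for the test error. The trained neurons cannot in general be treated as independent. Their correlations, of order $1/n$, can change the answer at leading order, and we compute the correction.

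***Index Terms*—** Neural networks, random matrix theory, back-propagation, feature learning.

## 1. INTRODUCTION

Random matrix theory can predict the performance of a large neural network on a given dataset, provided that the hidden layer is not trained. Louart and Couillet [1] observed that the neurons of such a network, an extreme learning machine, are independent concentrated vectors. They derived formulas for the training and test errors that involve the data only through a kernel matrix; proofs were given in [2, 3]. The first of these papers ends by asking for the same analysis after a few steps of back-propagation.

Progress on this question has required giving up the deterministic data of [1]. For Gaussian inputs, the test error after one step was computed in [4] for small steps, in [5] for intermediate steps, and in [6, 7] for the largest steps. Outlying eigenvalues after several small steps are studied in [8], and a second step is compared with the first in [9]. These analyses rest on a random model for the inputs and on a spiked approximation of the trained weights. For general data and large steps, neither is available.

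We return here to deterministic data and allow any number of large steps of bounded total size. Precisely, let $\Sigma$ be the matrix of trained features. Under the smoothness and boundedness assumptions of Section 3, we show that

$$\Big(\frac1n\Sigma^{\mathsf T}\Sigma+\gamma I\Big)^{-1}\quad\text{is equivalent to}\quad\Big(\gamma I+\frac1n\sum_{i=1}^n\frac{\Phi_i}{1+\delta_i}+\frac1nM^{\mathsf T}(I+\Delta)^{-1}M\Big)^{-1},$$

with error $O(n^{-1/2}\log n)$ in every deterministic direction. Here $M$ and the $\Phi_i$ are the means and covariances of the neurons of the infinitely wide trained network. Independent neurons would give $\Delta=\operatorname{diag}(\delta_i)$, and we show by an example that this value can be wrong. To our knowledge, no such equivalent was known after several steps of the largest size, even for Gaussian inputs.

The difficulty is that all neurons react to the same random error signal. Replacing them by the independent neurons of mean-field theory [10, 11] changes $\Sigma$ by order $\sqrt n$ in operator norm, which is the size of its typical singular values. We therefore identify this change up to $O(\log n)$, and then extend the leave-one-out method to the resulting matrix with dependent rows.

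Several ingredients have precedents. Our linear response equation is a discrete form of the one in the central limit theorems of [12, 13], where the data are fixed as $n\to\infty$; see also [14]. Independent concentrated rows with different laws are treated in [15], from which we borrow a contraction argument. The shape of the equivalent is that of the Dyson equation for non-centered or correlated random matrices [16, 17].

## 2. SYSTEM SETTING

The network has $n$ neurons, with input weights $w_i\in\mathbb R^p$ (the rows of $W$) and output weights $a_i\in\mathbb R$. On the inputs $U=[u_1,\dots,u_N]$ it returns

$$f_t=\frac1n\sum_{i=1}^na_i\,\sigma(w_i^{\mathsf T}u_t),\qquad t\le N .$$

The loss at step $k$ is $\frac1N\sum_t\ell_{k,t}(f_t)$. The deterministic functions $\ell_{k,t}$ encode the labels and the batch, which may be fresh or reused. Back-propagation performs, for $0\le k<K$,

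$$\begin{aligned}w_i^{k+1}&=w_i^k-\eta_k\,\frac pN\sum_t a_i^k\,\ell_{k,t}'(f_t^k)\,\sigma'(u_t^{\mathsf T}w_i^k)\,u_t,\\ a_i^{k+1}&=a_i^k-\eta_k\,\frac\lambda N\sum_t\ell_{k,t}'(f_t^k)\,\sigma(u_t^{\mathsf T}w_i^k).\end{aligned}\tag{1}$$

Inputs have norm of order one and $w_i^0$ has norm of order $\sqrt p$. A step with $\eta_k$ of order one can thus move $w_i$ by its own length, as in the large step regime of [4, 6, 7].

The trained layer is then applied to $X=[x_1,\dots,x_T]$, which may share points with $U$. This gives $\Sigma=\sigma(W^KX)\in\mathbb R^{n\times T}$. Let $y\in\mathbb R^T$ be the targets, and let $\Pi_{\mathcal I}$ be the coordinate projector on $\mathcal I\subset\{1,\dots,T\}$. The output layer is refitted on $\mathcal I$ and evaluated on a set $\mathcal J$:

$$\beta=\operatorname*{argmin}_{\tilde\beta\in\mathbb R^n}\Big\{\frac1n|\Pi_{\mathcal I}(y-\Sigma^{\mathsf T}\tilde\beta)|^2+\gamma|\tilde\beta|^2\Big\},\qquad E_{\mathcal J}=\frac{|\Pi_{\mathcal J}(y-\Sigma^{\mathsf T}\beta)|^2}{|\mathcal J|},$$

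where $\gamma>0$. The choice $\mathcal J=\mathcal I$ gives the training error, and a set of unseen points gives a test error. Both will be obtained from the resolvent

$$Q=\Big(\frac1n\Sigma^{\mathsf T}\Sigma+\gamma I_T\Big)^{-1}.$$

For $K=0$ this is the setting of [1] with scalar output, up to a rescaling of $X$, $W$ and $\gamma$.

## 3. MAIN RESULTS

Fix $\kappa\ge1$ and $\tau>0$. Throughout,

$$n/\kappa\le p,T\le\kappa n,\qquad N\le n^\kappa,\qquad 0\le\lambda\le\kappa,\qquad\eta_k\ge0,\qquad\sum_{k<K}\eta_k\le\tau .$$

The number of steps $K$ is unrestricted. Constants $C,c>0$ depend only on $\kappa,\tau,\gamma$, and we set $\varepsilon=n^{-1/2}$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\rm nuc}$ for the operator, Frobenius and nuclear norms.

A random quantity is $O(x)$ if its norm is at most $C_rx$ in $L^r$ for every finite $r$. It is $O_2(x)$ if this holds for $r=2$. *With high probability* means with probability at least $1-Cn^{-2}$.

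### 3.1. Concentration of measure preliminaries

**Assumption 1** (Initial weights). *The $w_i^0$ are i.i.d. and centered, and $\operatorname{Var}F(w_i^0)\le\kappa\,\mathrm E|\nabla F(w_i^0)|^2$ for all $C^1$ functions $F$. The $a_i^0$ are deterministic, with $|a_i^0|\le\kappa$.*

Gaussian, uniform and strongly log-concave weights, the examples of [1], all qualify. The $a_i^0$ need not take finitely many values.

**Assumption 2** (Smooth $\sigma$ and $\ell$). *The functions $\sigma$ and $\ell_{k,t}$ are $C^3$, their first three derivatives are bounded by $\kappa$, and $|\sigma(0)|\le\kappa$.*

This includes tanh and softplus with the logistic loss. The square loss is also covered when $\sigma$ and the labels are bounded. Indeed, (1) then keeps the $a_i^k$ and $f_t^k$ in a fixed interval, outside of which the loss can be modified. The labels may in particular be divided by any $\alpha\in[1,\sqrt n]$, which amounts to normalizing the output by $\alpha/n$ instead of $1/n$.

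**Assumption 3** (Bounded data). *$\|X\|\le\kappa$, $|y|^2\le\kappa n$, $\max_t|u_t|\le\kappa$ and $\|U\|^2\le\kappa N/p$.*

We use three standard tools. First, the Poincaré inequality of Assumption 1 tensorizes. Applying it to $|F-\mathrm EF|^{r/2}$ and iterating gives, for functions of $W^0$,

$$\|F-\mathrm EF\|_{L^r}\le Cr\,\big\|\,|\nabla F|\,\big\|_{L^r},\qquad r=2,4,8,\dots\tag{2}$$

In particular, an $L$-Lipschitz function is within $CL\log n$ of its mean with high probability.

Second, if a matrix $A$ has independent rows $A_i\in\mathbb R^T$ with $|A_i|\le L$, the matrix Chernoff inequality [18, Theorem 5.1.1] gives

$$\mathrm E\|A\|^2\le2\sum_i\|\mathrm EA_iA_i^{\mathsf T}\|+L^2\log T.\tag{3}$$

Third, let $(w_j)$ be independent, let $(w_j')$ be an independent copy, and let the $F_{ij}$ be matrix valued. The decoupling inequality [19, Theorem 3.1.1] states that

$$\mathrm E\Big\|\sum_{i\ne j}F_{ij}(w_i,w_j)\Big\|^2\le C\,\mathrm E\Big\|\sum_{i\ne j}F_{ij}(w_i,w'_j)\Big\|^2.\tag{4}$$

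By (2), $\max_i|w_i^0|\le2\kappa\sqrt n$ with high probability. We replace each $w_i^0$ by its image under a smooth 1-Lipschitz map that fixes the ball of this radius and is bounded by $3\kappa\sqrt n$. This preserves the Poincaré inequality and, with high probability, the network itself. All expectations below refer to these truncated weights.

### 3.2. Structure of the trained features

Describe a neuron by its state $\theta=(w,\sqrt p\,a)\in\mathbb R^{p+1}$, and set

$$\varphi(\theta)=a\,\sigma(U^{\mathsf T}w),\qquad s(\theta)=\sigma(X^{\mathsf T}w).$$

Then (1) takes the form

$$\theta_i^{k+1}=\theta_i^k+\eta_kv_k(\theta_i^k,f^k),\qquad f^k=\frac1n\sum_j\varphi(\theta_j^k),\tag{5}$$

which defines $v_k$. Outputs $f\in\mathbb R^N$ are always measured in the Hilbert norm $|f|_*=\sqrt{p/N}\,|f|$.

For an increment $\zeta=(\dot w,\sqrt p\,\dot a,\dot f)$, let $|\zeta|^2=|\dot w|^2+p\dot a^2+|\dot f|_*^2$. Its *local coordinates* are the numbers $u_t^{\mathsf T}\dot w$, $\dot a$, $\dot f_t$ for $t\le N$, each with weight $p/N$, and the numbers $x_t^{\mathsf T}\dot w$ for $t\le T$, each with weight one. Let $|\zeta|_r$ be their weighted $\ell^r$ norm. The total weight is at most $Cn$, and $|\zeta|_2\le C|\zeta|$.

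**Lemma 1** (Derivative bounds). *We have $|v_k(\theta,f)|\le C(\sqrt n+|\theta|)$. For $|\theta|\le R\sqrt n$ and any $f$, each $F\in\{v_k,\varphi,s\}$ satisfies*

$$\|\partial F\|\le C_R,\qquad|\partial^2F[\zeta,\zeta']|\le C_R\min\big(|\zeta|_4|\zeta'|_4,\ |\zeta|\,|\zeta'|_\infty\big),\tag{6}$$

*and each coordinate of $\varphi$ has gradient bounded by $C_R$.*

*Proof.* The maps $w\mapsto U^{\mathsf T}w$ and $\sqrt p\,a\mapsto a1_N$ are bounded into $(\mathbb R^N,|\cdot|_*)$. So are their adjoints $f\mapsto\frac pNUf$ and $f\mapsto\frac{\sqrt p}N\sum_tf_t$, and the growth bound follows.

Apart from these linear maps, $v_k$ and $\varphi$ apply to each sample the scalar functions $a\ell'(f)\sigma'(z)$, $\ell'(f)\sigma(z)$ and $a\sigma(z)$. Their first and second derivatives are bounded, except those that contain an undifferentiated $\sigma(z)$. For these we use $|\sigma(U^{\mathsf T}w)|_*\le C_R\sqrt n$, which gives

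$$|\dot a\,\sigma(U^{\mathsf T}w)|_*\le C_R\sqrt p\,|\dot a|,\qquad\frac{\sqrt p}N\sum_t|b_t\,\sigma(u_t^{\mathsf T}w)|\le C_R|b|_*\quad(b\in\mathbb R^N).$$

Thus first derivatives are bounded, and second derivatives are bounded by weighted $\ell^2$ norms of samplewise products of local coordinates. Hölder's inequality gives (6). The case of $s$ is the same. The last claim follows from $|u_t|\le\kappa$ and $|\sigma(u_t^{\mathsf T}w)|\le C_R\sqrt n$. ∎

The *mean-field neurons* start from $\bar\theta_i^0=\theta_i^0$ and follow

$$\bar\theta_i^{k+1}=\bar\theta_i^k+\eta_kv_k(\bar\theta_i^k,\bar f^k),\qquad\bar f^k=\frac1n\sum_j\mathrm E\varphi(\bar\theta_j^k).$$

They are independent. Let $A_i^k$ and $B_i^k$ be the derivatives of $v_k$ in $\theta$ and in $f$ at $(\bar\theta_i^k,\bar f^k)$. For $l<k$, the response of neuron $i$ at step $k$ to a change of output at step $l$ is $\eta_l\Gamma_i^{k,l}$, where

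$$\Gamma_i^{k,l}=(I+\eta_{k-1}A_i^{k-1})\cdots(I+\eta_{l+1}A_i^{l+1})B_i^l.$$

The averaged responses of the output and of the features are the deterministic matrices

$$R^{k,l}=\frac1n\sum_j\mathrm E\big[\partial\varphi(\bar\theta_j^k)\Gamma_j^{k,l}\big],\qquad\Lambda_i^l=\mathrm E\big[\partial s(\bar\theta_i^K)\Gamma_i^{K,l}\big].$$

Define recursively

$$g_j^k=\varphi(\bar\theta_j^k)-\mathrm E\varphi(\bar\theta_j^k)+\sum_{l<k}\eta_lR^{k,l}g_j^l,\qquad g^k=\frac1n\sum_jg_j^k .\tag{7}$$

Each $g_j^k$ is a centered function of $w_j^0$ alone. Finally, let $S\in\mathbb R^{n\times T}$ have rows

$$S_i=s(\bar\theta_i^K)+\sum_{l<K}\eta_l\Lambda_i^lg^l.\tag{8}$$

The rows of $S$ are dependent, but $S$ is a sum of independent matrices, one for each neuron.

**Proposition 1** (Operator norm expansion). *Under Assumptions 1–3, $\|\Sigma-S\|\le C\log n$ with high probability.*

*Proof.* Lemma 1 and Grönwall's inequality give the following sure bounds.

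- The states satisfy $|\theta_i^k|,|\bar\theta_i^k|\le C\sqrt n$, and $\|\Gamma_i^{k,l}\|\le C$.
- The state $\bar\theta_i^k$ is a $C$-Lipschitz function of $\theta_i^0$.
- The vector $g_j^k$, and each of its coordinates, is $C$-Lipschitz in $w_j^0$ and bounded by $C\sqrt n$.

*Step 1: the fluctuations are spread over the samples.* Take a local coordinate of $\zeta=(\Gamma_i^{k,l}g^l,0)$ or of $\zeta=(0,g^l)$. The term $g_i^l/n$ contributes at most $C\varepsilon$. Given $w_i^0$, the rest is a centered $C\varepsilon$-Lipschitz function of the other weights. By (2), the coordinate has $L^r$ norm at most $Cr\varepsilon$. Taking $r=4$, and then $r$ of order $\log n$, we get

$$|\zeta|_4^2=O_2(\varepsilon),\qquad|\zeta|_\infty=O_2(\varepsilon\log n).\tag{9}$$

The same bounds hold if $g^l$ is replaced by an independent copy.

*Step 2: an approximate trajectory.* Put

$$\tilde\theta_i^k=\bar\theta_i^k+\sum_{l<k}\eta_l\Gamma_i^{k,l}g^l,\qquad\tilde f^k=\bar f^k+g^k.$$

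These states are also bounded by $C\sqrt n$. Taylor's formula, (6) and (9) give

$$\tilde\theta_i^{k+1}=\tilde\theta_i^k+\eta_k\big(v_k(\tilde\theta_i^k,\tilde f^k)+O_2(\varepsilon)\big).$$

With $Z_j^l=\partial\varphi(\bar\theta_j^k)\Gamma_j^{k,l}-\mathrm E[\partial\varphi(\bar\theta_j^k)\Gamma_j^{k,l}]$, they also give

$$\frac1n\sum_j\varphi(\tilde\theta_j^k)=\tilde f^k+\sum_{l<k}\frac{\eta_l}{n^2}\sum_{j,j'}Z_j^lg_{j'}^l+O_2(\varepsilon).$$

Each $Z_j^lg_{j'}^l$ has norm at most $C\sqrt n$, so the terms with $j=j'$ contribute $O(\varepsilon)$. The remaining terms are orthogonal in $L^2$ unless they involve the same unordered pair of indices, so they contribute $O_2(\varepsilon)$.

Let $\rho_k=\max_i\|\theta_i^k-\tilde\theta_i^k\|_{L^2}$. Comparison with (5) gives $\|f^k-\tilde f^k\|_{L^2}\le C(\rho_k+\varepsilon)$, and then $\rho_{k+1}\le\rho_k+C\eta_k(\rho_k+\varepsilon)$. Hence $\rho_K\le C\varepsilon$.

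Set $V_i^l=\partial s(\bar\theta_i^K)\Gamma_i^{K,l}$. One more Taylor expansion shows that row $i$ of $\Sigma-S$ is

$$\sum_{l<K}\eta_l(V_i^l-\Lambda_i^l)g^l+O_2(\varepsilon).$$

The error terms form a matrix of Frobenius norm $O_2(1)$.

*Step 3: the responses can be averaged.* Fix $l$ and consider the matrix with rows $(V_i^l-\Lambda_i^l)g^l$. It is a double sum over $(i,j)$ whose diagonal part has Frobenius norm at most $C$. By (4), it suffices to bound it with $g^l$ replaced by an independent copy $g'$. Given $g'$, its rows are independent, centered and bounded by $C|g'|_*$. Moreover $\mathrm E|g'|_*^2\le C$.

To bound their covariance, put $\zeta^k=\Gamma_i^{k,l}g'$. Then $\zeta^{l+1}=B_i^lg'$ and $\zeta^{k+1}=(I+\eta_kA_i^k)\zeta^k$. Differentiate in a unit direction of $w_i^0$. By (6),

$$|\dot\zeta^{l+1}|\le C|g'|_\infty,\qquad|\dot\zeta^{k+1}|\le(1+C\eta_k)|\dot\zeta^k|+C\eta_k|\zeta^k|_\infty .$$

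The Jacobian of $w_i^0\mapsto V_i^lg'$ therefore has norm at most

$$L_i=C\Big(|g'|_\infty+|\zeta^K|_\infty+\sum_{l<k<K}\eta_k|\zeta^k|_\infty\Big)=O_2(\varepsilon\log n).$$

By the Poincaré inequality, the conditional covariance of row $i$ has norm at most $\kappa\,\mathrm E[L_i^2\mid g']$. Inequality (3) now bounds the expected squared norm of the matrix by $C\log^2n$. Summing over $l$ with weights $\eta_l$ gives $\|\Sigma-S\|=O_2(\log n)$.

Finally, perturbing the states changes $f^k$ by at most $C\varepsilon(\sum_j|\dot\theta_j^k|^2)^{1/2}$. By (5) and Grönwall's inequality, $\Sigma$ is $C$-Lipschitz in $W^0$ for the Frobenius norm. So is $S$, by (8). We conclude by (2). ∎

### 3.3. Deterministic equivalent

Let $m_i$ and $\Phi_i$ be the mean and covariance of $s(\bar\theta_i^K)$. Then $\|\Phi_i\|\le C$, and $M=\mathrm ES$ has rows $m_i$. For $\delta\in[0,\infty)^n$, put

$$\Psi(\delta)=\frac1n\sum_i\frac{\Phi_i}{1+\delta_i},\qquad Q_0(\delta)=(\gamma I_T+\Psi(\delta))^{-1},\qquad\mathcal F_i(\delta)=\frac1n\operatorname{tr}\Phi_iQ_0(\delta).$$

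The map $\mathcal F$ takes values in $[0,L]^n$ for a constant $L$, so it has a fixed point. Suppose that $(1+\delta_i')/(1+\delta_i)\in[\varrho^{-1},\varrho]$ for all $i$. Then $Q_0(\delta')\preceq\varrho\,Q_0(\delta)$, whence

$$\frac{1+\mathcal F_i(\delta')}{1+\mathcal F_i(\delta)}\le1+\frac L{1+L}(\varrho-1),\tag{10}$$

and likewise with $\delta$ and $\delta'$ exchanged. The fixed point is thus unique, and a bounded $\delta'\ge0$ with $\max_i|\delta'_i-\mathcal F_i(\delta')|\le C\varepsilon$ is within $C\varepsilon$ of it in each coordinate.

From now on $\delta,\Psi,Q_0$ refer to the fixed point. We define

$$\Delta=\frac1n\mathrm E\big[(S-M)Q_0(S-M)^{\mathsf T}\big],\qquad\bar Q=\Big(\gamma I_T+\Psi+\frac1nM^{\mathsf T}(I_n+\Delta)^{-1}M\Big)^{-1}.\tag{11}$$

We now prove that $\bar Q$ is equivalent to $Q$, and state the conclusion as Theorem 1.

**Linearization.** Write $\hat S=\varepsilon S$, $\hat M=\varepsilon M$ and $\hat S^\circ=\hat S-\hat M$. The derivation uses only two properties.

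**(a)** $\hat S^\circ=\sum_j(e_j\xi_j^{\mathsf T}+Y_j)$, where $\xi_j\in\mathbb R^T$ and $Y_j\in\mathbb R^{n\times T}$ are centered functions of $w_j^0$. The vector $\xi_j$ is $C\varepsilon$-Lipschitz with covariance $\Phi_j/n$, and each row of $Y_j$ is $C\varepsilon^3$-Lipschitz.

**(b)** $\hat M$ is the sum of a matrix of rank at most $C\sqrt n$ and a matrix of Frobenius norm at most $C$.

For (a), take $\xi_j=\varepsilon(s(\bar\theta_j^K)-m_j)$, and let row $i$ of $Y_j$ be $\varepsilon^3\sum_l\eta_l\Lambda_i^lg_j^l$. For (b), note that $|m_i-m_j|\le C\sqrt n\,|a_i^0-a_j^0|$, and group the $a_i^0$ into intervals of length $\varepsilon$.

The norm of $\hat M$ may be of order $\sqrt n$. To make this harmless, we work with

$$G=\begin{pmatrix}\gamma I_T&\hat S^{\mathsf T}\\-\hat S&I_n\end{pmatrix}^{-1}.$$

A matrix whose symmetric part is at least $cI$ has an inverse of norm at most $1/c$. Thus $\|G\|\le C$ whatever $\hat S$ is, and $G$ is $C\varepsilon$-Lipschitz in $W^0$ for the Frobenius norm. Its diagonal blocks are $G_{11}=(\gamma I+\hat S^{\mathsf T}\hat S)^{-1}$ and $G_{22}=(I+\hat S\hat S^{\mathsf T}/\gamma)^{-1}$. Put $\mathcal Q=\mathrm EG_{11}$.

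Let $G^j$ be obtained by deleting the $j$-th summand in (a). It is independent of $w_j^0$. By (2), for every bounded vector $z$ independent of $w_j^0$,

$$|\xi_j|=O(1),\qquad\xi_j^{\mathsf T}z=O(\varepsilon),\qquad\|Y_j\|_F=O(\varepsilon),\qquad|Y_jz|=O(\varepsilon^2).\tag{12}$$

**Proposition 2** (Trace lemma). *Let $\psi,\psi'\in\mathbb R^T$ be centered functions of $w_j^0$, with Lipschitz constants $C\nu\varepsilon$ and $C\nu'\varepsilon$. Then*

$$\psi^{\mathsf T}G_{11}^j\psi'=\mathrm E[\psi^{\mathsf T}\mathcal Q\psi']+O(\nu\nu'\varepsilon).$$

*Proof.* We have $|\psi|=O(\nu)$ and $|\psi'|=O(\nu')$, so the gradient of the left side in $w_j^0$ is $O(\nu\nu'\varepsilon)$. By (2), the left side equals $\operatorname{tr}G_{11}^jP+O(\nu\nu'\varepsilon)$, where $P=\mathrm E\psi'\psi^{\mathsf T}$. The Poincaré inequality gives $\|P\|\le C\nu\nu'\varepsilon^2$, so $\|P\|_F\le C\nu\nu'\varepsilon$. It remains to note that $\|G-G^j\|_F=O(1)$ and that $\operatorname{tr}G_{11}P$ is $C\nu\nu'\varepsilon^2$-Lipschitz. ∎

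**Removing one neuron.** Fix a deterministic unit vector $z\in\mathbb R^{T+n}$, and write $Gz=(q,b)$ and $G^jz=(q^j,b^j)$. The resolvent identity reads

$$\begin{pmatrix}q\\b\end{pmatrix}=\begin{pmatrix}q^j\\b^j\end{pmatrix}-G^j\begin{pmatrix}\xi_jb_j+Y_j^{\mathsf T}b\\-e_j\,\xi_j^{\mathsf T}q-Y_jq\end{pmatrix}.\tag{13}$$

Set $\omega_j=|\mathrm Eb_j|+\varepsilon$. Then $\sum_j\omega_j^2\le C$, and $b_j=O(\omega_j)$ by (2).

Multiply the first block of (13) by $\xi_j^{\mathsf T}$. Since $\xi_j^{\mathsf T}q^j$ and $\xi_j^{\mathsf T}G_{12}^je_j$ are $O(\varepsilon)$, we obtain $\xi_j^{\mathsf T}q=O(\omega_j)$. Returning to (13) and (12),

$$|q-q^j|=O(\omega_j),\qquad|Y_jq|=O(\varepsilon\omega_j).$$

Now let $\psi$ be as in Proposition 2. Applying that proposition to each row of $Y_j$, with $\nu'=\varepsilon^2$, gives

$$Y_jG_{11}^j\psi=\mathrm E[Y_j\mathcal Q\psi]+O(\nu\varepsilon^2).$$

The expectation has norm at most $C\nu\varepsilon$. In its scalar product with $b$, we may therefore replace $b$ by $\mathrm Eb$ at a cost $O(\nu\varepsilon^2)$. Also $\psi^{\mathsf T}G_{12}^je_j=O(\nu\varepsilon)$. The first block of (13) thus yields

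$$\psi^{\mathsf T}q=\psi^{\mathsf T}q^j-\mathrm E[\psi^{\mathsf T}\mathcal Q\xi_j]\,b_j-\mathrm E[\psi^{\mathsf T}\mathcal QY_j^{\mathsf T}]\,\mathrm Eb+O(\nu\varepsilon\omega_j).\tag{14}$$

Put $d_j=(G_{22}^j)_{jj}\in[0,1]$. Coordinate $j$ of the second block, with (12) applied to the vector $(G_{21}^j)^{\mathsf T}e_j$, yields

$$b_j=b_j^j+d_j\,\xi_j^{\mathsf T}q+O(\varepsilon\omega_j).\tag{15}$$

**Two averaged identities.** For a unit vector $x\in\mathbb R^n$, we have $x^{\mathsf T}\hat S^\circ q=\sum_j\psi_j^{\mathsf T}q$ with $\psi_j=x_j\xi_j+Y_j^{\mathsf T}x$. Equation (14) applies to $\psi_j$ with $\nu_j=|x_j|+\varepsilon$, and $\sum_j\nu_j\omega_j\le C$. Take expectations and sum over $j$. Since $\mathrm E\psi_j^{\mathsf T}q^j=0$ and the summands in (a) are independent,

$$\mathrm E[\hat S^\circ q]=-\Delta'\,\mathrm Eb+O(\varepsilon),\qquad\Delta'=\mathrm E[\hat S^\circ\mathcal Q\hat S^{\circ\mathsf T}].\tag{16}$$

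Next, insert (14) with $\psi=\xi_j$ into (15). With $\delta_j'=\frac1n\operatorname{tr}\Phi_j\mathcal Q$ and a deterministic $c_j=O(\varepsilon)$, we get

$$b_j=\frac{b_j^j-d_jc_j}{1+d_j\delta_j'}+\frac{d_j}{1+d_j\delta'_j}\,\xi_j^{\mathsf T}q^j+O(\varepsilon\omega_j).\tag{17}$$

For the particular vector $z=(0,e_j)$, we have $b_j=(G_{22})_{jj}$ and $b_j^j=d_j$. So (17) and (2) show that

$$\frac{d_j}{1+d_j\delta_j'}=\pi_j+O(\varepsilon),\qquad\pi_j=\mathrm E(G_{22})_{jj}.$$

Return to a general $z$ and take a unit vector $x\in\mathbb R^T$. The first term of (17) is independent of $w_j^0$, whence

$$\mathrm E[(x^{\mathsf T}\xi_j)\,b_j]=\frac{\pi_j}n\,x^{\mathsf T}\Phi_j\,\mathrm Eq+O(\varepsilon^2\omega_j).$$

These errors sum to $O(\varepsilon)$. By independence and (12), $\mathrm E|\sum_jY_jx|^2\le C\varepsilon^2$. Therefore

$$\mathrm E[\hat S^{\circ\mathsf T}b]=\Psi'\,\mathrm Eq+O(\varepsilon),\qquad\Psi'=\frac1n\sum_j\pi_j\Phi_j.\tag{18}$$

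Take expectations in $G^{-1}(q,b)=z$ and substitute (16) and (18). The estimates are uniform in $z$, and $\Psi',\Delta'\succeq0$, so

$$\|\mathrm EG-H^{-1}\|\le C\varepsilon,\qquad H=\begin{pmatrix}\gamma I+\Psi'&\hat M^{\mathsf T}\\-\hat M&I+\Delta'\end{pmatrix}.\tag{19}$$

**Closing the equations.** By (a), the cross-covariance of rows $i$ and $i'$ of $\hat S^\circ$ equals $1_{i=i'}\Phi_i/n$ plus a matrix of norm at most $Cn^{-2}$. Consequently, for every deterministic $P$,

$$\|\Delta'-\operatorname{diag}(\delta')\|_F\le C,\qquad\|\mathrm E[\hat S^\circ P\hat S^{\circ\mathsf T}]\|\le\frac Cn\|P\|_{\rm nuc}.\tag{20}$$

Deleting the low rank part of $\hat M$ changes $H^{-1}$ by a bounded matrix of rank at most $C\sqrt n$. Deleting the rest of $\hat M$, and replacing $\Delta'$ by $\operatorname{diag}(\delta')$, changes it by at most $C$ in Frobenius norm. Together with (19), this gives

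$$\|\mathcal Q-(\gamma I+\Psi')^{-1}\|_{\rm nuc}+\sum_j\Big|\pi_j-\frac1{1+\delta_j'}\Big|\le C\sqrt n.$$

It follows that $\|\Psi'-\Psi(\delta')\|\le C\varepsilon$, and then that $\max_j|\delta_j'-\mathcal F_j(\delta')|\le C\varepsilon$. By (10), $\max_j|\delta_j'-\delta_j|\le C\varepsilon$. Hence, using (20) for the last bound,

$$\|\Psi'-\Psi\|\le C\varepsilon,\qquad\|\mathcal Q-Q_0\|_{\rm nuc}\le C\sqrt n,\qquad\|\Delta'-\Delta\|\le C\varepsilon .$$

We may thus remove the primes in (19), and the Schur complement formula gives $\|\mathcal Q-\bar Q\|\le C\varepsilon$. Bilinear forms and normalized traces of $G_{11}$ concentrate by (2). Finally, the resolvent identity for $G$ gives $\|Q-G_{11}\|\le C\varepsilon\|\Sigma-S\|$. With Proposition 1, we have proved the following.

**Theorem 1** (Deterministic equivalent). *Let Assumptions 1–3 hold, and let $\bar Q$ be given by (11). For all deterministic unit vectors $z,z'\in\mathbb R^T$, with high probability,*

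$$|z^{\mathsf T}(Q-\bar Q)z'|+\frac1n|\operatorname{tr}(Q-Q_0)|\le\frac{C\log n}{\sqrt n}.$$

The same proof applies to the trained weights $W^K$, by taking $s(\theta)=w$. It also applies to $\Sigma D^{1/2}$ for any bounded deterministic diagonal $D\succeq0$, with $S$ replaced by $SD^{1/2}$.

The interaction between neurons does not affect the limiting eigenvalue distribution, since $Q_0$ ignores it. It does affect bilinear forms, and through them the performance.

**Example** (Trained neurons are not independent). Take $n=p=N=T$, $U=X=I_n$, $a_i^0=1$, $\lambda=0$, and $w_i^0$ uniform on $[-1,1]^n$. Let $\sigma$ be the multiple of tanh for which $\mathrm E\sigma^2=1$ under the uniform law on $[-1,1]$. Perform one step of size $\eta_0=1/\mathrm E\sigma'^2$ on the square loss, with labels $z\in\{\pm n^{-1/2}\}^n$. This is the $1/\sqrt n$ output normalization with labels $\pm1$.

Here $\bar f^0=0$ and the coordinates evolve separately. Up to $O(\varepsilon)$ in norm, a Taylor expansion gives

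$$m_i=z,\qquad\Phi_i=I,\qquad\eta_0\Lambda_i^0=-I,\qquad\Delta=\delta_1\Big(I-\frac1n1_n1_n^{\mathsf T}\Big).$$

For $\gamma=1/2$ we get $\delta_i\to1$ and $\|Q_0-I\|\to0$, so Theorem 1 gives $z^{\mathsf T}Qz\to1/2$. For the independent mean-field neurons, the derivation above applies with $Y_j=0$ and $\Delta=\delta_1I$. The limit is then $2/3$.

The next result identifies when the correction can be ignored.

**Corollary 1** (When independence suffices). *Suppose that $M/\sqrt n$ has no singular value in $[\vartheta,1/\vartheta]$, where $0<\vartheta<1$. Then replacing $\Delta$ by $\operatorname{diag}(\delta)$ changes $\bar Q$ by at most $C\vartheta^2$ in operator norm.*

*Proof.* Put $P=\hat M^{\mathsf T}\hat M$ and $\tilde Q(h)=(Q_0^{-1}+hP)^{-1}$. By (20), $0\preceq\Delta\preceq CI$, so both versions of $\bar Q$ lie between $\tilde Q(1)$ and $\tilde Q(c)$. On $[c,1]$ we have $\|P\tilde Q(h)\|\le C$, and the hypothesis gives $P\preceq\vartheta^2(I+P^2)$. The derivative $-\tilde QP\tilde Q$ therefore has norm at most $C\vartheta^2$. ∎

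### 3.4. Neural network performance

In this subsection, $\delta$ and $\Psi=\Psi(\delta)$ refer to the fixed point for the columns in $\mathcal I$:

$$\delta_i=\frac1n\operatorname{tr}\Phi_iQ_{\mathcal I},\qquad Q_{\mathcal I}=\Pi_{\mathcal I}(\gamma I+\Pi_{\mathcal I}\Psi\Pi_{\mathcal I})^{-1}\Pi_{\mathcal I}.$$

Let $\Omega$ be the solution of the linear equation

$$\Omega=(I-Q_{\mathcal I}\Psi)\Pi_{\mathcal J}(I-\Psi Q_{\mathcal I})+\frac1{n^2}\sum_i\frac{\operatorname{tr}(\Phi_i\Omega)}{(1+\delta_i)^2}\,Q_{\mathcal I}\Phi_iQ_{\mathcal I},\tag{21}$$

which is shown below to exist and be unique. Set

$$\mu=\big(nI+\mathrm E[SQ_{\mathcal I}S^{\mathsf T}]\big)^{-1}MQ_{\mathcal I}\,y,\qquad\bar E_{\mathcal J}=\frac1{|\mathcal J|}\mathrm E\big[(y-S^{\mathsf T}\mu)^{\mathsf T}\Omega\,(y-S^{\mathsf T}\mu)\big].\tag{22}$$

Since $S$ is a sum of independent terms, all expectations in (11) and (22) reduce to integrals over a single neuron.

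We need the mean features on $\mathcal J$ to be controlled by those seen in the regression:

$$M\Pi_{\mathcal J}M^{\mathsf T}\preceq\kappa\,(M\Pi_{\mathcal I}M^{\mathsf T}+nI).\tag{23}$$

This always holds for the training error, where $\mathcal J=\mathcal I$.

**Theorem 2** (Network performance). *Let Assumptions 1–3 and (23) hold, with $|\mathcal J|\ge n/\kappa$. Then, with high probability,*

$$|E_{\mathcal J}-\bar E_{\mathcal J}|\le Cn^{-1/4}\log^2n.$$

*Proof.* For $h\in[0,1]$, put $D_h=\Pi_{\mathcal I}+h\Pi_{\mathcal J}$ and

$$\mathcal V(h)=\min_x\Big\{\frac1n(y-\Sigma^{\mathsf T}x)^{\mathsf T}D_h(y-\Sigma^{\mathsf T}x)+\gamma|x|^2\Big\}.$$

By the envelope theorem, $E_{\mathcal J}=n\mathcal V'(0)/|\mathcal J|$. Let $\delta(h)$ be the fixed point for $SD_h^{1/2}$, write $\Psi_h=\Psi(\delta(h))$, and put

$$Q_h=D_h^{1/2}(\gamma I+D_h^{1/2}\Psi_hD_h^{1/2})^{-1}D_h^{1/2}=D_h(\gamma I+\Psi_hD_h)^{-1},$$

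$$\bar{\mathcal V}(h)=\min_x\Big\{\frac\gamma n\mathrm E\big[(y-S^{\mathsf T}x)^{\mathsf T}Q_h(y-S^{\mathsf T}x)\big]+\gamma|x|^2\Big\}.$$

At $h=0$, the matrix $Q_h$ equals $Q_{\mathcal I}$ and the minimizer is $\mu$.

For $A,P\succ0$, recall the identity

$$z^{\mathsf T}(A+B^{\mathsf T}P^{-1}B)^{-1}z=\min_x\big\{(z-B^{\mathsf T}x)^{\mathsf T}A^{-1}(z-B^{\mathsf T}x)+x^{\mathsf T}Px\big\}.$$

It shows that $\mathcal V(h)/\gamma$ and $\bar{\mathcal V}(h)/\gamma$ are the quadratic forms, at $z=\varepsilon D_h^{1/2}y$, of the resolvent for $\Sigma D_h^{1/2}$ and of its equivalent. By Theorem 1, for each $h$ and with high probability,

$$|\mathcal V(h)-\bar{\mathcal V}(h)|\le C\varepsilon\log n.\tag{24}$$

*First derivative.* The Jacobian of the fixed point map has nonnegative entries $J_{ij}=n^{-2}(1+\delta_j)^{-2}\operatorname{tr}\Phi_iQ_h\Phi_jQ_h$, with $\delta=\delta(h)$. They satisfy

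$$\sum_jJ_{ij}(1+\delta_j)=\frac1n\operatorname{tr}\Phi_iQ_h\Psi_hQ_h\le\delta_i .$$

Thus $(I-J)^{-1}$ is bounded for the maximum norm. Also $(\gamma I+\Psi_hD_h)^{-1}=(I-\Psi_hQ_h)/\gamma$ is bounded. By the implicit function theorem, the first two derivatives of $Q_h$ are bounded in operator norm.

Differentiating at $h=0$ shows that $\gamma\,\partial_hQ_h$ solves (21). The solution is unique, because taking traces against the $\Phi_i$ gives a linear system with matrix $I-J$. The envelope theorem then gives $\bar E_{\mathcal J}=n\bar{\mathcal V}'(0)/|\mathcal J|$.

*Second derivative.* Both minimization problems involve a weight matrix, $D_h$ or $\gamma Q_h$, that is at least $c\,\Pi_{\mathcal I}$. This matrix and its first two derivatives are bounded and supported on $\mathcal I\cup\mathcal J$.

Let $\mathcal L_h$ be either objective and $\mathcal A_h$ its quadratic part. Suppose that, for some $\chi\ge1$ and all $x$,

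$$\frac1n|\Pi_{\mathcal I\cup\mathcal J}\Sigma^{\mathsf T}x|^2\le\chi\,\mathcal A_h(x),$$

where the left side is replaced by $\frac1n\mathrm E|\Pi_{\mathcal I\cup\mathcal J}S^{\mathsf T}x|^2$ in the second problem. At the minimizer, $\mathcal A_h\le\mathcal L_h(0)\le C$. The squared residual on $\mathcal I\cup\mathcal J$, or its expectation, is therefore at most $C\chi n$. By Cauchy–Schwarz, at the minimizer,

$$|\partial_h^2\mathcal L_h|\le C\chi,\qquad|x^{\mathsf T}\partial_h\nabla\mathcal L_h|\le C\chi\,\mathcal A_h(x)^{1/2}\quad\text{for all }x.$$

The second derivative of the minimum is $\partial_h^2\mathcal L_h-(\partial_h\nabla\mathcal L_h)^{\mathsf T}(\nabla^2\mathcal L_h)^{-1}\partial_h\nabla\mathcal L_h$. It is thus bounded by $C\chi^2$.

For $\bar{\mathcal V}$, (20) and (23) allow $\chi=C$. For $\mathcal V$, (23) allows $\chi=C(1+\|\Sigma-M\|^2/n)$. Now (3) gives $\mathrm E\|\sum_je_j\xi_j^{\mathsf T}\|^2\le C\log n$, and independence gives $\mathrm E\|\sum_jY_j\|_F^2\le C$. By Proposition 1 and (2), $\chi\le C\log n$ with high probability.

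Using (24) at $0$ and at $h$, we obtain

$$|\mathcal V'(0)-\bar{\mathcal V}'(0)|\le Ch^{-1}\varepsilon\log n+Ch\log^2n.$$

Take $h=n^{-1/4}$. ∎

For $K=0$ and $M=0$ we have $\mu=0$, and (22) reduces to the formulas of [1], up to normalization. In general, the network first subtracts from the targets what the deterministic readout $\mu$ explains. It then acts on the remainder as an extreme learning machine with the learned covariances $\Phi_i$.

Condition (23) holds for every $\mathcal J$, with a suitable constant, if the $a_i^0$ take boundedly many values and the distinct vectors $\Pi_{\mathcal I}m_i$ have Gram matrix at least $cnI$. When the regression and test sets come from a random split, it holds after discarding a vanishing fraction of the test points.

**Proposition 3** (Random split). *Let Assumptions 1–3 hold. There is a deterministic set $\mathcal B$ of at most $C\sqrt n\log^3n$ indices with the following property. Assign each $t\le T$ to $\mathcal I$ by an independent fair coin, the back-propagation stage being fixed beforehand. Then, with high probability, $\mathcal J=\{1,\dots,T\}\setminus(\mathcal I\cup\mathcal B)$ satisfies (23) with constant $3$.*

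*Proof.* Let $M_t$ be the columns of $M$, and put $P_{\mathcal S}=nI+\sum_{t\in\mathcal S}M_tM_t^{\mathsf T}$. Start from $\mathcal S=\{1,\dots,T\}$. By (b) and $\|M\|\le Cn$, we have $\log\det(P_{\mathcal S}/n)\le C\sqrt n\log n$.

As long as some $t\in\mathcal S$ has $M_t^{\mathsf T}P_{\mathcal S}^{-1}M_t>\log^{-2}n$, move it to $\mathcal B$. Each move lowers the log-determinant by at least $\log^{-2}n$, and the log-determinant stays nonnegative. This bounds $|\mathcal B|$.

For the final $\mathcal S$, the matrices $A_t=P_{\mathcal S}^{-1/2}M_tM_t^{\mathsf T}P_{\mathcal S}^{-1/2}$ satisfy $\|\sum_{t\in\mathcal S}A_t^2\|\le\log^{-2}n$. By [18, Theorem 4.1.1], their sum with independent random signs has norm at most $1/2$, except with probability $2n\exp(-\frac18\log^2n)$. Taking the coins as signs gives $P_{\mathcal J}-P_{\mathcal I\cap\mathcal S}\preceq\frac12P_{\mathcal S}$. This rearranges to $M\Pi_{\mathcal J}M^{\mathsf T}\preceq3M\Pi_{\mathcal I\cap\mathcal S}M^{\mathsf T}+nI$. ∎

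**Remark** (Diverging training time). Suppose that $\sigma$ is bounded and $\lambda=0$. Then (6) holds for all $w$, with constants independent of $\tau$, and $\|R^{k,l}\|\le C_0\exp(C_0\sum_{l<m<k}\eta_m)$ with $C_0$ independent of $\tau$. Each use of Grönwall's inequality, including in (7), then costs a factor exponential in $\tau$. All other estimates are polynomial in these factors. Hence $C\le e^{C_1(1+\tau)}$ with $C_1$ independent of $\tau$, and the errors in Theorems 1 and 2 still vanish when $\tau$ is a small enough multiple of $\log n$.

## 4. CONCLUDING REMARKS

The approach of [1] extends to back-propagation without any statistical model for the data. The kernel of the untrained network is replaced by three objects of the infinitely wide trained network: the means of its neurons, their covariances, and their linear response to the output. These depend on $n$ only through the empirical law of the $a_i^0$. Once they are known, (22) gives the performance at every proportional width and every fixed $\gamma>0$, which is the information needed to dimension such a network.

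The integrals defining these objects have no closed form in general. Our proof uses the smoothness of $\sigma$, so it does not cover ReLU. It also does not cover training to convergence, or refitting the output layer between gradient steps. Several trained hidden layers raise a further difficulty, since the neurons then interact through a number of signals per sample that grows with the width.
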